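\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sweep}{Sweep}

\title{Random pivoting and parallel computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly pivoted QR and Cholesky select columns one at a time, with probability proportional to the squared norm of the residual.
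This paper shows that, for every matrix, their pivots can be sampled exactly with parallel depth polylogarithmic in the dimensions and the inverse stopping tolerance.
The bound holds in exact arithmetic with high probability, and the work overhead is polylogarithmic.
The same is true for sampling by the $p$th power of the norm, for each fixed $2\le p<\infty$.
By contrast, sampling is $\mathsf{P}$-hard for each fixed $0<p<2$ and for greedy pivoting, even on the orthonormal inputs used by adaptive randomized pivoting.
\end{abstract}

\section{Introduction}

Pivoted QR and Cholesky decompositions are the standard tools for finding a few columns that approximately span a matrix.
They are also standard examples of sequential computation, since each pivot is chosen from the residual left by all earlier pivots.
For greedy rules, there is a theoretical obstruction to parallelism.
Vavasis \cite{Vav89} proved that Gaussian elimination with pivoting is $\mathsf{P}$-complete, and related results for QR appear in \cite{LMM99}.
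Parallel and blocked codes often change the pivot rule \cite{DGGX15,DCMP25}, and the new rule then needs its own error analysis.

Random pivoting \cite{DRVW06,DV06,CETW25} samples each pivot according to the squared column norms of the residual; see \cite{EKN26} for a survey.
Adaptive randomized pivoting (\textsf{ARP}) \cite{CK24} applies this rule to $Q^*$, where $Q$ has orthonormal columns.
Epperly \cite{Epp25} accelerated \textsf{ARP} with block rejection sampling, building on \cite{DCMW19,BTA23,ETW25}.
This technique preserves the distribution of the pivots and moves most of the arithmetic into matrix--matrix products.
However, the decisions to accept or reject are still made one after another.
This paper asks whether that last sequential loop is necessary.

\subsection{Pivoting with an exponent}

Let $M\in\mathbb{C}^{d\times m}$ have Gram matrix $A=M^*M$.
For a list $S$ of linearly independent columns, let $\Pi_S$ be the orthoprojector onto their span, and define
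\[
R_S\coloneqq M^*(I-\Pi_S)M=A-A(:,S)A(S,S)^{-1}A(S,:),\qquad d_j(S)\coloneqq R_S(j,j).
\]
Thus $d_j(S)$ is the squared norm of the $j$th residual column.
For $0<p<\infty$, the \emph{$p$-pivoting} method starts from $S=\emptyset$ and repeatedly appends a random index $s$ with
\begin{equation}\label{eq:rule}
\prob\{s=j\mid S\}=\frac{d_j(S)^{q}}{\sum_{l}d_l(S)^{q}},\qquad\text{where } q\coloneqq p/2 .
\end{equation}
We keep the notation $q=p/2$ throughout.
Given a rank $k\le m$ and a tolerance $\varepsilon$, the method stops as soon as
\begin{equation}\label{eq:stop}
|S|=k\qquad\text{or}\qquad \norm{(I-\Pi_S)M}_{\rm F}\le\varepsilon\norm{M}_{\rm F}.
\end{equation}

The case $p=2$ is randomly pivoted QR on $M$, or randomly pivoted Cholesky on $A$.
Greedy pivoting, which selects a largest residual column, is the case $p=\infty$.
Other exponents arise in $\ell_p$ subspace approximation \cite{DV07} and in the variants of randomly pivoted Cholesky studied in \cite{CETW25,Ste24}.

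We measure cost by \emph{work}, the total number of operations, and \emph{depth}, the length of the longest chain of dependent operations.
Exact scalar arithmetic (including powers and logarithms), comparisons, uniform random numbers, and evaluations of entries of $A$ have unit cost.
Let $\omega\in(2,3]$ be the exponent of any recursive bilinear algorithm for matrix multiplication.
Our first result removes the sequential loop when $p\ge2$.

\begin{theorem}[Random pivoting in parallel]\label{thm:main}
Let $A\in\mathbb{C}^{m\times m}$ be positive semidefinite, and fix $k\le m$, $2\le p<\infty$, and $\varepsilon,\delta\in(0,1/2]$.
The ordered list returned by Algorithm~\ref{alg:main} has exactly the distribution of $p$-pivoting with the stopping rule \eqref{eq:stop}.
With probability at least $1-\delta$, the algorithm has
\[
\text{depth }\ \order\Big(p^2\log\frac m\varepsilon\,\log^4\frac{pm}{\delta}\Big)
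\qquad\text{and}\qquad
\text{work }\ mk^{\omega-1}\poly\Big(p,\log\frac{m}{\varepsilon\delta}\Big),
\]
and it reads at most $(k+1)m+k^2\poly(p,\log(m/\varepsilon\delta))$ entries of $A$.
\end{theorem}

For comparison, the usual implementation takes $k$ sequential steps and $\order(mk^2)$ work.
When $p=2$, our algorithm replaces these steps by $\order(\log(k/\varepsilon)\log(k/\delta))$ \emph{unpivoted} Cholesky decompositions of size $\order(k\log(k/\delta))$.
The distribution of the output is unchanged, so existing error bounds for the sequential method still apply.

One might expect pivoting to become easier as $p$ decreases and the rule becomes less greedy.
Our second result shows otherwise.
To state it, let \emph{$p$-\textsf{ARP}} denote $k$ steps of $p$-pivoting on $Q^*$, where $Q\in\mathbb{Q}^{m\times k}$ has orthonormal columns.
A \emph{parallel sampler} for $p$-\textsf{ARP} is a uniform family of randomized Boolean circuits of polynomial size and polylogarithmic depth whose output, for every such $Q$, is within total variation distance $1/10$ of the selected set.
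Recall that $\mathsf{BPNC}$ is the class of problems decided with bounded error by circuits of this kind.

\begin{theorem}[The threshold at exponent two]\label{thm:threshold}
Fix an exponent $p$.
\begin{enumerate}
\item[(a)] If $2\le p<\infty$ is rational, then $p$-\textsf{ARP} has a parallel sampler.
\item[(b)] If $0<p<2$, then $p$-\textsf{ARP} has no parallel sampler unless $\mathsf{P}\subseteq\mathsf{BPNC}$.
\item[(c)] If $p=\infty$, deciding whether $p$-\textsf{ARP} selects a given index is $\mathsf{P}$-hard, regardless of how ties are broken.
\end{enumerate}
\end{theorem}

Thus, unless every polynomial-time computation can be parallelized, the squared norm is the smallest positive power that permits parallel sampling.

\subsection{Contributions and outline}

The closest positive results concern $p=2$ with orthonormal input.
There, the selected set is a determinantal point process \cite{HKPV06,Epp25}, and approximate samplers of polylogarithmic depth are known \cite{AHL23,ACV24}.
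We claim no novelty for that case.
For general matrices or other exponents, the distribution is not determinantal.
We know of no efficient way to supply the counting oracles required by general parallel samplers \cite{AHL23,ACV24,AGR24,ABC25}, and our argument does not use them.

Several ingredients have precedents.
Block rejection sampling comes from \cite{ETW25,Epp25}.
Fixing the randomness of a sequential sampler and iterating a guess of its trajectory is used in \cite{LY22,AGR24}.
Our division into stages resembles the analysis of random greedy independent sets in \cite{BFS12}, with a spectral norm in place of the maximum degree.
The hardness proof uses groups of columns that fill up at staggered times, an idea reminiscent of the matroid lower bound in \cite{KUW88}.

Section~\ref{sec:rejection} reviews block rejection sampling.
Section~\ref{sec:sweep} shows that all decisions in a block can be found with a few unpivoted Cholesky decompositions, and Section~\ref{sec:progress} bounds the progress made by one block.
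Section~\ref{sec:end} proves Theorems~\ref{thm:main} and~\ref{thm:threshold}(a).
Section~\ref{sec:hard} proves Theorem~\ref{thm:threshold}(b), and Appendix~\ref{app:greedy} treats greedy pivoting.

\section{Random pivoting by rejection sampling}\label{sec:rejection}

In Sections~\ref{sec:rejection}--\ref{sec:end}, we assume $q\ge1$.
Suppose the pivots $S$ have been selected and $R_S\ne0$.
Define the \emph{weighted residual}
\[
K_S\coloneqq D^{(q-1)/2}R_SD^{(q-1)/2},\qquad D\coloneqq\operatorname{diag}(d_1(S),\dots,d_m(S)),
\]
with $K_S=R_S$ when $q=1$.
Its diagonal entries are the weights $d_j(S)^q$ in \eqref{eq:rule}.
Put $w\coloneqq\tr K_S$.

A \emph{block} consists of independent proposals $t_1,\dots,t_b$ with $\prob\{t_i=j\}=d_j(S)^q/w$ and independent uniform variables $u_1,\dots,u_b\in[0,1)$.
Let $v_i$ be the unit vector in the direction of $(I-\Pi_S)M(:,t_i)$.
The Gram matrix $H$ of these vectors has entries
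\begin{equation}\label{eq:H}
H(i,l)=R_S(t_i,t_l)\big/\sqrt{d_{t_i}(S)\,d_{t_l}(S)}.
\end{equation}
Sequential rejection sampling makes the decisions $x^\star\in\{0,1\}^b$ given by
\begin{equation}\label{eq:decisions}
x^\star_i\coloneqq\ind\{u_i<f_i^{\,q}\},\qquad f_i\coloneqq\dist^2\big(v_i,\ \spn\{v_l:l<i,\ x_l^\star=1\}\big).
\end{equation}
It appends $t_i$ to the pivot list when $x_i^\star=1$.

If $S'$ is the list just before step $i$, then that step appends $j$ with probability
\begin{equation}\label{eq:lazy}
\frac{d_j(S)^q}{w}\cdot\frac{d_j(S')^q}{d_j(S)^q}=\frac{d_j(S')^q}{w}.
\end{equation}
Conditional on the past and on acceptance, the new pivot therefore has the distribution \eqref{eq:rule}.
It follows that a succession of blocks simulates $p$-pivoting exactly, provided that each block size is chosen before the block is drawn.
The first proposal in a block is always accepted.

We analyze a block in terms of a number $r\ge1$ satisfying
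\begin{equation}\label{eq:r}
\norm{K_S}\le w/r .
\end{equation}
The matrices $\E[v_iv_i^*]$ and $K_S/w$ have the same nonzero eigenvalues.
Writing $\norm{\cdot}_*$ for the nuclear norm, we deduce from \eqref{eq:r} that
\begin{equation}\label{eq:spread}
\E[v_iv_i^*]\preceq I/r\qquad\text{and}\qquad \E|v_i^*Ev_i|\le\norm{E}_*/r\quad\text{for each fixed Hermitian }E.
\end{equation}

\section{Rejection sampling by unpivoted Cholesky}\label{sec:sweep}

Here is how we compute $x^\star$ in parallel.
Fix $\eta\in(0,1)$.
Given a guess $x\in\{0,1\}^b$, set $\sigma_i\coloneqq\eta$ if $x_i=1$ and $\sigma_i\coloneqq1/\eta$ if $x_i=0$.
Let $\pi_1,\dots,\pi_b$ be the squared diagonal entries of the unpivoted Cholesky factor of $H+\operatorname{diag}(\sigma)$.
The updated guess is
\[
\Sweep(x)_i\coloneqq\ind\{u_i<(\pi_i-\sigma_i)^q\},\qquad i=1,\dots,b.
\]
The Schur complement formula and the Woodbury identity give
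\begin{equation}\label{eq:P}
\pi_i-\sigma_i=v_i^*P_i(x)v_i,\qquad P_i(x)\coloneqq\Big(I+\sum_{l<i}\sigma_l^{-1}v_lv_l^*\Big)^{-1}.
\end{equation}
So a proposal with a small shift is nearly projected out, and one with a large shift is nearly ignored.

\begin{proposition}[Convergence of sweeps]\label{prop:sweep}
Assume $p\ge2$ and \eqref{eq:r}.
Set $x^0\coloneqq0$ and $x^{n+1}\coloneqq\Sweep(x^n)$.
For $n\ge1$,
\[
\prob\{x^n\ne x^\star\}\le b\Big(\frac{\mathrm{e}qb}{rn}\Big)^n+pb\eta\,\mathrm{e}^{b/r}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal F_i$ be generated by $(t_l,u_l)_{l\le i}$.
Suppose $0\preceq P,P'\preceq I$ are $\mathcal F_{i-1}$-measurable.
The function $f\mapsto f^q$ is $q$-Lipschitz on $[0,1]$, so \eqref{eq:spread} yields
\begin{equation}\label{eq:flip}
\prob\big\{\ind\{u_i<(v_i^*Pv_i)^q\}\ne\ind\{u_i<(v_i^*P'v_i)^q\}\ \big|\ \mathcal F_{i-1}\big\}\le\frac qr\norm{P-P'}_*.
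\end{equation}

\emph{Step 1: The iteration reaches its fixed point.}
The $i$th entry of $\Sweep(x)$ depends on $x$ only through $x_1,\dots,x_{i-1}$.
Hence $\Sweep$ has a unique fixed point $y$.
Moreover, $y_i$ and all the iterates $x_i^n$ are $\mathcal F_i$-measurable, even though every sweep uses the same random numbers.

Changing one bit of $x$ changes $P_i(x)$ by a matrix of rank at most one.
This matrix has norm at most one because $0\preceq P_i(x)\preceq I$.
Thus $\norm{P_i(x^n)-P_i(y)}_*$ is at most the number of $l<i$ with $x^n_l\ne y_l$.
By \eqref{eq:flip},
\[
\prob\{x_i^{n+1}\ne y_i\}\le\frac qr\sum_{l<i}\prob\{x_l^n\ne y_l\}.
\]
Induction on $n$ gives $\prob\{x_i^n\ne y_i\}\le(q/r)^n\binom{i-1}{n}\le(\mathrm{e}qb/(rn))^n$.
Summing over $i$ produces the first term of the bound.

\emph{Step 2: The accepted vectors are well conditioned.}
Let $V_i$ have columns $\{v_l:l\le i,\ x_l^\star=1\}$, and put $Y_i\coloneqq\tr[(V_i^*V_i)^{-1}]$, with $Y_0=0$.
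By block inversion, accepting $v_i$ increases this quantity by $(1+\norm{V_{i-1}^\dagger v_i}^2)/f_i$.
Acceptance has probability $f_i^{\,q}\le f_i$.
Using \eqref{eq:spread}, we obtain
\[
\E[Y_i\mid\mathcal F_{i-1}]\le Y_{i-1}+1+Y_{i-1}/r .
\]
Consequently, $\E[r+Y_i]\le r(1+1/r)^i\le r\mathrm{e}^{b/r}$.

\emph{Step 3: The fixed point is correct.}
Let $P_i^\star\coloneqq I-V_{i-1}V_{i-1}^\dagger$, so that $f_i=v_i^*P_i^\star v_i$.
By the resolvent identity, deleting the rejected proposals from the sum in \eqref{eq:P} changes $P_i(x^\star)$ by at most $\eta b$ in nuclear norm.
The resulting matrix is $(I+V_{i-1}V_{i-1}^*/\eta)^{-1}$.
Its difference from $P_i^\star$ has nonzero eigenvalues $\eta/(\eta+\mu)$, where $\mu$ ranges over the eigenvalues of $V_{i-1}^*V_{i-1}$.
Therefore $\norm{P_i(x^\star)-P_i^\star}_*\le\eta(b+Y_{i-1})$.
By \eqref{eq:flip} and Step 2,
\[
\prob\{y\ne x^\star\}=\prob\{\Sweep(x^\star)\ne x^\star\}\le b\cdot\frac qr\cdot\eta\,(b+r\mathrm{e}^{b/r})\le pb\eta\,\mathrm{e}^{b/r}.\qedhere
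\]
\end{proof}

\section{Progress made by one block}\label{sec:progress}

Proposition~\ref{prop:sweep} lets us process about $r\log r$ proposals with $\order(p\log r)$ sweeps.
A block of this size need not find many pivots, but it is likely to halve the norm of the weighted residual.

\begin{proposition}[Progress]\label{prop:progress}
Assume $p\ge2$ and \eqref{eq:r}, and let $S'$ be the pivot list at the end of the block.
\begin{enumerate}
\item[(a)] The probability that $\norm{K_{S'}}>w/(2r)$ is at most $6r\mathrm{e}^{-b/(4r)}$.
\item[(b)] If $r=pk$, the probability that fewer than $k$ proposals are accepted is at most $2^k(3/4)^b$.
\end{enumerate}
\end{proposition}

The proof adapts the expected residual identity of \cite{CETW25} to a nonlinear potential.

\begin{proof}
(a) Let $K_i$ be $r/w$ times the weighted residual after $i$ proposals.
Then $\tr K_0=r$ and $\norm{K_0}\le1$.
By \eqref{eq:lazy}, the next step selects $j$ with probability $K_i(j,j)/r$.
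Elimination commutes with diagonal scaling, so selecting $j$ gives
\[
K_{i+1}=\Delta B\Delta,\qquad B\coloneqq K_i-\frac{K_i(:,j)K_i(j,:)}{K_i(j,j)}.
\]
Here $\Delta$ is diagonal, with entries $(d_l^{\rm new}/d_l^{\rm old})^{(q-1)/2}$ where $d_l^{\rm old}>0$ and zeros elsewhere.
Because $q\ge1$, we have $0\preceq\Delta\preceq I$.
This inequality is what fails when $p<2$.

Set $\varphi(x)\coloneqq\max(x-1/4,0)$ and $\Phi(K)\coloneqq\tr[K\varphi(K)]$.
The matrix $\Delta B\Delta$ has the same eigenvalues as $B^{1/2}\Delta^2B^{1/2}\preceq B$, so $\Phi(K_{i+1})\le\Phi(B)$.
Take an orthonormal eigenbasis $z_l$ of $B$, with eigenvalues $\mu_l\ge0$.
Since $B\preceq K_i$ and $\varphi$ is nondecreasing and convex,
\[
\Phi(B)=\sum_l\mu_l\varphi(\mu_l)\le\sum_l\mu_l\varphi(z_l^*K_iz_l)\le\sum_l\mu_l\,z_l^*\varphi(K_i)z_l=\tr[B\varphi(K_i)].
\]
A rejection leaves $K_i$ unchanged.
Averaging over the outcomes gives
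\[
\E[\Phi(K_{i+1})\mid\mathcal F_i]\le\Phi(K_i)-\frac1r\tr[K_i^2\varphi(K_i)]\le\Big(1-\frac1{4r}\Big)\Phi(K_i).
\]
We have $\Phi(K_0)\le3r/4$, and $\norm{K_b}>1/2$ implies $\Phi(K_b)>1/8$.
Markov's inequality proves (a).

(b) Suppose fewer than $k$ of the first $i-1$ proposals were accepted.
By \eqref{eq:spread}, $\E[1-f_i\mid\mathcal F_{i-1}]\le k/r$.
Since $f^q\ge1-q(1-f)$, the next proposal is accepted with conditional probability at least $1-qk/r=1/2$.
The failure probability is thus at most $\prob\{\beta<k\}\le2^k\,\E\,2^{-\beta}=2^k(3/4)^b$, where $\beta\sim\operatorname{Binomial}(b,1/2)$.
\end{proof}

\section{End-to-end guarantees}\label{sec:end}

Algorithm~\ref{alg:main} combines the two propositions.
It maintains a number $\lambda$ that bounds $\norm{K_S}$ with high probability, so it never has to compute a spectral norm.
We call one pass through its loop a \emph{stage}.

\begin{algorithm}[t]
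\caption{Parallel $p$-pivoting}\label{alg:main}
\begin{algorithmic}[1]
\Require Positive semidefinite $A$, rank $k$, exponent $p=2q\ge2$, parameters $\varepsilon,\delta$
\Ensure Pivot list $S$
\State $S\gets\emptyset$, \ $\lambda\gets\infty$, \ $\delta'\gets\delta/(4k)$, \ $L\gets4\log(6pk/\delta')$, \ $\eta\gets\mathrm{e}^{-4L}$
\While{$|S|<k$ and $\tr R_S>\varepsilon^2\tr A$}
\State $w\gets\sum_jd_j(S)^q$, \ $\lambda\gets\min(\lambda/2,w)$, \ $r\gets\min(w/\lambda,pk)$
\State $b\gets$ any integer in $[rL,2rL]$
\State Draw a block $(t_i,u_i)_{i\le b}$ and form $H$ from \eqref{eq:H}
\State $x\gets0$, then repeat $x\gets\Sweep(x)$ a total of $\lceil8pL\rceil$ times
\State Check that $x=x^\star$; if the check fails, compute $x\gets x^\star$ sequentially\label{line:check}
\State Append $(t_i:x_i=1)$ to $S$, in order
\EndWhile
\State \Return the shortest prefix of $S$ that satisfies \eqref{eq:stop}
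\end{algorithmic}
\end{algorithm}

For the linear algebra, we import a result of Kaltofen and Pan \cite{KP91}.

\begin{theorem}[Parallel inversion]\label{thm:KP}
A nonsingular $n\times n$ matrix over a field of characteristic zero can be inverted by a randomized algorithm with arithmetic depth $\order(\log^2n)$ and work $\order(n^\omega\log n)$.
The failure probability can be made arbitrarily small by drawing the random field elements from a sufficiently large set.
\end{theorem}

We verify each inverse by a multiplication.
If an inversion fails, we finish the step sequentially.

To perform a sweep, split the positive definite matrix $G=H+\operatorname{diag}(\sigma)$ into two halves.
Its Cholesky pivots are those of $G_{11}$ followed by those of $G_{22}-G_{21}G_{11}^{-1}G_{12}$.
After one inversion, both subproblems can be solved simultaneously.
A sweep therefore has depth $\order(\log^3b)$ and work $\order(b^\omega\log b)$.

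The check on line~\ref{line:check} has the same cost.
Apply the same recursion to $H$, but eliminate only those indices of the first half that have $x_i=1$.
If all inversions succeed, the $i$th leaf holds the squared distance from $v_i$ to $\spn\{v_l:l<i,\ x_l=1\}$.
We can then test whether $x$ satisfies the recursion \eqref{eq:decisions}, whose only solution is $x^\star$.
When $x=x^\star$, all matrices to be inverted are nonsingular.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every stage uses the decisions $x^\star$, so the output has the correct distribution by Section~\ref{sec:rejection}.
Every stage also adds a pivot, so there are at most $k$ stages.

Consider a stage in which $\norm{K_S}\le\lambda$ after $\lambda$ is updated.
Then $r\ge1$ and \eqref{eq:r} holds.
We have $b\le2pkL$ and $6pk\,\mathrm{e}^{-L/4}=\delta'$.
By Proposition~\ref{prop:sweep}, the sweeps fail with probability at most
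\[
2pkL\,\mathrm{e}^{-8pL}+2p^2kL\,\mathrm{e}^{-2L}\le2\delta'.
\]
If $r<pk$, then $w/r=\lambda$.
By Proposition~\ref{prop:progress}(a), the stage ends with $\norm{K_S}\le\lambda/2$ except with probability $\delta'$.
In that event the hypothesis $\norm{K_S}\le\lambda$ holds in the next stage, because a norm is also bounded by the trace.
If $r=pk$, Proposition~\ref{prop:progress}(b) shows that the stage is the last one, except with probability $(2(9/16)^L)^k\le\delta'$.

The hypothesis holds in the first stage, where $\lambda=w$.
Allow total probability $\delta/4$ for failed inversions of nonsingular matrices.
With probability at least $1-\delta$, none of these failures occurs.

On this event, suppose stage $j$ is not the last, and let $w_j,\lambda_j$ be its values of $w,\lambda$.
The stopping rule and the power mean inequality give
\[
m^{1-q}(\varepsilon^2\tr A)^q\le w_j<pk\lambda_j\le pk\,2^{1-j}w_1\le pk\,2^{1-j}(\tr A)^q.
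\]
Hence the number of stages is at most
\begin{equation}\label{eq:stages}
2+\log_2\big(pk\,m^{q-1}\varepsilon^{-p}\big)=\order(p\log(m/\varepsilon)).
\end{equation}

In each stage, the diagonal of $R_S$ requires one inversion of size less than $k$ and $\order(mk^{\omega-1})$ further work.
We draw the proposals by prefix sums and binary search.
Forming $H$, sweeping, and checking take $\order(k^\omega+pLb^\omega\log b)$ work.
The depth of a stage is $\order(pL\log^3b+\log^2k+\log m)=\order(p\log^4(pm/\delta))$.
The final prefix is found by binary search among the first $k$ pivots, using $\order(\log k)$ evaluations of $\tr R_S$.
The algorithm reads the diagonal of $A$, at most $k$ columns, and $b^2$ further entries per stage.
Combining these costs with \eqref{eq:stages} completes the proof.
\end{proof}

If we are given $M$ instead of $A$, the required entries can be formed by matrix multiplication.
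For $k\le\min(d,m)$, this adds $\order(\log d)$ depth per stage and $dmk^{\omega-2}\poly(p,\log(m/\varepsilon\delta))$ work.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Take $A=QQ^*$, $\varepsilon=1/(2k)$, and $\delta=1/20$.
Since $\tr R_S=k-|S|$, the rule \eqref{eq:stop} selects exactly $k$ pivots.
Omit line~\ref{line:check}, and run at most the number of stages in \eqref{eq:stages}.
This changes the output with probability at most $1/20$.

Determinants and inverses of rational matrices are computable in $\mathsf{NC}$ \cite{Ber84}.
We compute $R_S$ exactly from the input in each stage, so rounding errors do not accumulate across stages.
A valid $b$ requires only a rough approximation to $rL$, and extra sweeps do no harm.
The eigenvalues of $H+\operatorname{diag}(\sigma)$ lie in $[\eta,b+1/\eta]$, and $1/\eta=\poly(k)$.
Thus the cumulative proposal probabilities, the entries of $H$, and the numbers $(\pi_i-\sigma_i)^q$ can all be computed in $\mathsf{NC}$ to any inverse-polynomial accuracy.
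Each of the polynomially many random decisions compares such a number with a uniform variable independent of it.
With sufficient accuracy, rounding changes some decision with probability at most $1/20$.
\end{proof}

Theorem~\ref{thm:main} has two limitations.
First, it gives no speedup when $\log(1/\varepsilon)$ is comparable to $k$.
Second, it is a complexity result in exact arithmetic.
The matrices factored in the sweeps have condition number $\poly(pk/\delta)$, but we make no claim about the numerical stability or practical speed of the whole algorithm.

\section{Hardness below exponent two}\label{sec:hard}

Now fix $0<p<2$, so that $0<q<1$.
In this section, $C$ and all implicit constants depend only on $p$.
We reduce from the evaluation of Boolean circuits with NAND gates, which is $\mathsf{P}$-complete \cite{GHR95}.
We first encode a circuit as a sequence of distance tests.
We then show how to make $p$-pivoting carry out the tests in order.

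\subsection{Circuits from distance tests}

Fix an integer $\Gamma\ge2$.
Given vectors $z_1,\dots,z_N$, start from the subspace $F_0=\{0\}$.
If $\dist(z_i,F_{i-1})\ge\Gamma$, we say test $i$ \emph{passes} and set $F_i\coloneqq F_{i-1}+\spn\{z_i\}$.
Otherwise it \emph{fails}, and $F_i\coloneqq F_{i-1}$.

\begin{lemma}[Encoding a circuit]\label{lem:circuit}
Given a NAND circuit and its input, one can construct in $\mathsf{NC}$ integer vectors $z_1,\dots,z_N$ of norm at most $3\Gamma^3$ with the following properties.
Their number and dimension are polynomial in the circuit size and independent of $\Gamma$.
Every failing test has $\dist(z_i,F_{i-1})\le1$.
If the circuit outputs false, test $N$ passes, and otherwise $z_N\in F_{N-1}$.
\end{lemma}

\begin{proof}
We concatenate gadgets.
Between gadgets, the current subspace $F$ is spanned by coordinate vectors.
A wire is a coordinate $a$, and it is true when $e_a\in F$.
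Each wire is read by at most one gadget, and gadget outputs are fresh coordinates.
A false constant needs no test, and a true constant is created by the test $\Gamma e_a$.

\emph{NAND.} For inputs $a,b$ and output $f$, use the tests
\[
\Gamma e_a+\Gamma e_b+e_f,\qquad3\Gamma^3e_a,\qquad3\Gamma^3e_b .
\]
If both inputs are true, the distances are $1,0,0$, and $f$ stays false.
Otherwise the first test passes.
The second test has distance zero if $a$ is true.
If $a$ is false, then $e_a-\Gamma e_f$ is orthogonal to the current subspace, so the distance is at least $3\Gamma^3/\sqrt{1+\Gamma^2}\ge\Gamma$.
The third test behaves in the same way.
At the end, $F$ contains $e_a$, $e_b$, and $e_f$.

\emph{Splitting.} For input $a$, outputs $f,f'$, and a fresh auxiliary coordinate $b$, use
\[
z\coloneqq\Gamma e_a+e_b,\qquad2\Gamma^2e_a+e_f,\qquad\Gamma z+e_{f'},\qquad3\Gamma^3e_a,\qquad3\Gamma^3e_b .
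\]
If $a$ is true, the successive distances are
\[
1,\quad1,\quad\sqrt{1+\Gamma^2},\quad0,\quad3\Gamma^3/\sqrt{1+\Gamma^2},
\]
and $F$ gains $e_b,e_{f'}$.
If $a$ is false, they are
\[
\sqrt{1+\Gamma^2},\quad\sqrt{1+4\Gamma^4/(1+\Gamma^2)},\quad1,\quad3\Gamma^3/\sqrt{1+\Gamma^2+4\Gamma^4},\quad0,
\]
and $F$ gains $e_a,e_b,e_f$.
Each distance is at most $1$ or at least $\Gamma$.
Thus $f'$ carries the input and $f$ carries its negation.
A NAND of $f$ with a true constant gives a second copy of the input.

These gadgets implement any NAND circuit.
Finish with the test $z_N\coloneqq\Gamma e_a$, where $a$ is the output wire.
\end{proof}

\subsection{A timer}

Residual norms only decrease, so no column can be made to wait until a prescribed time.
Instead, we use a group of columns that spans the test vector only after it has supplied many pivots.

Fix $\ell\ge1$.
Let $\mathcal G\subseteq\{\pm1\}\times\{\pm1\}^\ell$ be a multiset whose uniformly random element $(\gamma,g)$ has four-wise independent, unbiased coordinates.
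Such a multiset of size $\poly(\ell)$ can be constructed in $\mathsf{NC}$ \cite{ABI86}.
We write $\E_{\mathcal G}$ for the average over $\mathcal G$.

A \emph{timer of speed $\rho$} is the following continuous-time process, which selects $\ell$ elements of $\mathcal G$.
Let $U\subseteq\mathbb{R}^\ell$ be the span of the vectors $g$ selected so far.
Let $P$ be the orthoprojector onto $U^\perp$, and call $s\coloneqq\operatorname{rank}P$ the \emph{level}.
Let $a\in U$ be the vector with $a^*g=\gamma$ for all selected pairs.
Define
\[
W\coloneqq1+\norm{a}^2,\qquad X(\gamma,g)\coloneqq\norm{Pg}^2,\qquad Z(\gamma,g)\coloneqq(\gamma-a^*g)^2/W .
\]
Each element is selected at rate $\rho X^q/|\mathcal G|$.
A selection lowers the level by one and adds $(\gamma-a^*g)Pg/X$ to $a$.
It therefore multiplies $W$ by $1+Z/X$.
The timer starts at level $\ell$ with $W=1$, and it \emph{expires} at level zero.

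In every state, four-wise independence gives
\begin{equation}\label{eq:four}
\E_{\mathcal G}X=s,\qquad\E_{\mathcal G}(X-s)^2\le2s,\qquad\E_{\mathcal G}Z=1,\qquad\E_{\mathcal G}Z^2\le3 .
\end{equation}

\begin{lemma}[Moments]\label{lem:moments}
In every state, $1/3\le\E_{\mathcal G}Z^q\le1$.
If $s\ge1$ and $0\le\theta\le1$, then
\begin{align}
s^q/(1+2/s)\le\E_{\mathcal G}X^q&\le s^q,\label{eq:m1}\\
\E_{\mathcal G}[(X+\theta Z)^q-X^q]&\le\theta^qs^{q-1}(q+Cs^{-q/2}),\label{eq:m2}\\
\E_{\mathcal G}[X^qZ/(X+Z)]&\ge s^{q-1}(1-Cs^{-1/2}).\label{eq:m3}
\end{align}
The last integrand is taken to be zero when $X=0$.
\end{lemma}

\begin{proof}
For a random variable $Y\ge0$ with mean one, the inequalities of H\"older and Jensen give $(\E Y^2)^{q-1}\le\E Y^q\le1$.
Applied to $Z$ and $X/s$, this proves the first claim and \eqref{eq:m1}.

Put $\xi\coloneqq|X/s-1|$.
By \eqref{eq:four}, $\E_{\mathcal G}[Z\xi]\le\sqrt{6/s}$, and $X<s/2$ has probability at most $8/s$.
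When $X\ge s/2$, concavity gives
\[
(X+\theta Z)^q-X^q\le q\theta ZX^{q-1}\le q\theta^qs^{q-1}Z(1+2\xi).
\]
When $X<s/2$, the same difference is at most $\theta^qZ^q$.
By H\"older's inequality, this case contributes at most $\theta^q3^{q/2}(8/s)^{1-q/2}$ to the average.
Adding the two contributions proves \eqref{eq:m2}.

Finally, we have the pointwise bound
\[
X^qZ/(X+Z)\ge s^{q-1}Z(1-2\xi)-4s^{q-2}Z^2 .
\]
For $X\ge s/2$, it follows from $Z/(X+Z)\ge Z/X-Z^2/X^2$.
For $X<s/2$, the right-hand side is nonpositive.
Averaging proves \eqref{eq:m3}.
\end{proof}

\begin{lemma}[The timer is predictable]\label{lem:timer}
Let $\tau$ be the time at which a timer of speed $\rho$ expires, let $W_{\rm end}$ be its final value of $W$, and set $T\coloneqq\sum_{s=1}^\ell s^{-q}$.
Then
\[
\E|\rho\tau-T|\le\sqrt T+C,\qquad\E W_{\rm end}^q\le C\ell^q,\qquad\E W_{\rm end}^{-1}\le C/\ell .
\]
\end{lemma}

\begin{proof}
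The time spent at level $s$ is $\zeta_s/(\rho\,\E_{\mathcal G}X^q)$, where the $\zeta_s$ are independent standard exponential variables.
By \eqref{eq:m1},
\[
0\le\rho\tau-\sum_s\zeta_ss^{-q}\le2\sum_s\zeta_ss^{-1-q}.
\]
The right-hand side has mean at most $C$, and $\sum_s\zeta_ss^{-q}$ has mean $T$ and variance at most $T$.
This proves the first bound.

The next selection has density proportional to $X^q$ on $\mathcal G$.
Let $W'$ be the updated value of $W$.
Conditional on the current state, Lemma~\ref{lem:moments} gives
\begin{align*}
\E(W'/W)^q&\le\frac{\E_{\mathcal G}(X+Z)^q}{\E_{\mathcal G}X^q}\le1+\frac qs+Cs^{-1-q/2},\\
\E(W/W')&=1-\frac{\E_{\mathcal G}[X^qZ/(X+Z)]}{\E_{\mathcal G}X^q}\le1-\frac1s+Cs^{-3/2}.
\end{align*}
Multiply over $s=\ell,\dots,1$ and use $1+x\le\mathrm{e}^x$.
\end{proof}

Since $q<1$, we have $\ell^{1-q}\le T\le\ell^{1-q}/(1-q)$.
The expiration time thus has polynomially small relative fluctuations.
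At $p=2$, the sum $T$ grows only logarithmically, and this precision is lost.

\subsection{The reduction}

We need one more tool to make the input orthonormal.

\begin{lemma}[Integer completion]\label{lem:complete}
Let $M_0$ be an integer matrix with $k$ rows, and put $G\coloneqq M_0M_0^*$.
Let $\nu$ be a positive integer with $\nu^2\ge\max_i\sum_j|G(i,j)|$.
There is an integer matrix $M_1$ with at most $4k^2$ columns, each of norm at most $\nu$, such that $M_0M_0^*+M_1M_1^*=\nu^2I$.
If $\nu$ is polynomially bounded, $M_1$ can be constructed in $\mathsf{NC}$.
\end{lemma}

\begin{proof}
For $i<j$, write $|G(i,j)|$ as a sum of four squares.
For each square $t^2$, add the column $t(e_i-\operatorname{sign}(G(i,j))e_j)$.
This cancels the off-diagonal entries of $G$ and leaves $\sum_j|G(i,j)|$ in position $(i,i)$.
Four further multiples of $e_i$ raise that entry to $\nu^2$.
The norm bound follows from the resulting identity.
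The squares can be found by parallel exhaustive search.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Take the tests from Lemma~\ref{lem:circuit}.
By prepending unused constants, we may assume $N$ is large.

\emph{Step 1: Parameters.}
Choose $B$, $\Gamma$, $\ell$, and $1/c$, in this order, to be positive integer powers of $N$ such that
\begin{equation}\label{eq:params}
B^q\ge N^2,\qquad\Gamma^p\ge N^6B^2,\qquad\ell^{1-q}\ge N^6\Gamma^6B,\qquad\frac1{N^4B}\le c^p\ell\le\frac1{N^2B}.
\end{equation}
The last condition can be met because $N^p\le N^2$.
All four exponents can be chosen to depend only on $p$.
Put $\theta_*\coloneqq9\Gamma^6Bc^2\ell$.
Then \eqref{eq:params} gives $\theta_*\le\theta_*^q\le9N^{-6}$.

\emph{Step 2: The matrix.}
Take the orthogonal direct sum of the space containing the tests and $N$ private copies of $\mathbb{R}^\ell$.
Let $k$ be its dimension.
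\emph{Group $i$} consists of $2N-i$ copies of each column
\begin{equation}\label{eq:columns}
g\oplus c\gamma z_i,\qquad(\gamma,g)\in\mathcal G,
\end{equation}
where $g$ lies in the $i$th private space.
The groups together form a matrix $cM_0$ with $M_0$ integral.
Apply Lemma~\ref{lem:complete} with a polynomially bounded $\nu$, and set
\[
Q^*\coloneqq\frac1{h\nu}\big[\underbrace{M_0\ \cdots\ M_0}_{h^2\text{ copies}}\ \ hM_1\big].
\]
Here $h$ is a power of $N$ large enough that $4k^2\nu^ph^{p-2}\le1/(NT)$.
Since $p<2$, a fixed power suffices.
The matrix $Q$ has orthonormal columns and can be constructed in $\mathsf{NC}$.
We count all $h^2$ copies of a column as members of its group.

Rescale $Q^*$ so that the group columns are exactly \eqref{eq:columns}.
Run $p$-pivoting in continuous time, selecting column $j$ at rate $d_j(S)^q/(h^2N|\mathcal G|)$.
This does not change the distribution of the pivots.
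The copies of one column in group $i$ have combined rate $\rho_id_j(S)^q/|\mathcal G|$, where $\rho_i\coloneqq2-i/N\in[1,2]$.
By the choice of $h$, a column from $M_1$ is selected before time $2T$ with probability at most $2/N$.
We analyze the process up to that time with these columns removed.

\emph{Step 3: The residuals.}
Consider a state of the following form.
In each group $i$, the selected columns form a timer state with data $U_i,P_i,a_i,W_i$.
If the level is zero, one additional column may have been selected, in which case we say the group has \emph{fired}.
Let $F$ be the span of the $z_i$ for groups that have fired.
An additional column must have $\gamma\ne a_i^*g$, so the span of all selected columns is
\[
\mathcal S=F+\sum_i\{y\oplus c(a_i^*y)z_i:y\in U_i\}.
\]
Modulo $\mathcal S$, the column \eqref{eq:columns} equals $P_ig\oplus c(\gamma-a_i^*g)z_i$.
The vector $P_ig$ is orthogonal to both $\mathcal S$ and $z_i$.
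Hence the squared residual norm of this column is
\begin{equation}\label{eq:residual}
X+\theta_iZ,\qquad\theta_i\coloneqq c^2W_i\dist^2(z_i,\mathcal S).
\end{equation}

Suppose every $W_l\le B\ell$.
Then $\theta_i\le\theta_*$ and $\sum_lc^2\norm{a_l}^2\norm{z_l}^2\le N\theta_*\le1$.
For $f\in F$ and $y_l\in U_l$, put $e\coloneqq z_i-f-\sum_lc(a_l^*y_l)z_l$.
The triangle and Cauchy--Schwarz inequalities give $\dist^2(z_i,F)\le2(\norm{e}^2+\sum_l\norm{y_l}^2)$.
Minimizing over $f$ and the $y_l$ yields
\begin{equation}\label{eq:compare}
\tfrac12\dist^2(z_i,F)\le\dist^2(z_i,\mathcal S)\le\dist^2(z_i,F).
\end{equation}

\emph{Step 4: Coupling with timers.}
For a group at a positive level, split the weight $(X+\theta_iZ)^q$ into the timer weight $X^q$ and a nonnegative excess.
Call a selection caused by the excess a \emph{stray}.
Until the first stray, the pivoting process can be realized by $N$ independent timers of speeds $\rho_i$, together with additional random clocks for strays and firings.
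All states visited have the form in Step 3.
After timer $i$ expires, group $i$ fires at rate $\rho_i\theta_i^q\,\E_{\mathcal G}Z^q$, which lies between $\theta_i^q/3$ and $2\theta_i^q$.

Let $\tau_i$ be the expiration time of timer $i$, and put $\Delta\coloneqq T/(16N)$.
Let $\mathcal E$ be the event that
\[
|\tau_i-T/\rho_i|\le\Delta\qquad\text{and}\qquad\ell/B\le W_{i,\rm end}\le B\ell\qquad\text{for all }i.
\]
Since $T\ge N^6$ and $B^q\ge N^2$, Lemma~\ref{lem:timer} and Markov's inequality give $\prob(\mathcal E)=1-\order(1/N)$.

The $W_i$ are nondecreasing, so on $\mathcal E$ the bounds in Step 3 hold until the first stray.
By \eqref{eq:m2}, a group at level $s$ then produces strays at rate at most $C\theta_*^qs^{q-1}$.
By \eqref{eq:m1}, its timer spends expected time at most $3s^{-q}$ at that level.
Thus the probability that $\mathcal E$ holds and a stray occurs is at most
\[
CN\theta_*^q\sum_{s=1}^\ell\frac1s=\order(N^{-5}\log N).
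\]

\emph{Step 5: The tests run in order.}
Condition on timer trajectories in $\mathcal E$.
The times $T/\rho_i$ increase with gaps of at least $4\Delta$.
Hence the intervals $[\tau_i,\tau_i+\Delta]$ are disjoint, appear in the order $i=1,\dots,N$, and end before $2T$.

We say an \emph{error} occurs if a group whose test fails fires before time $2T$, or if a group $i$ whose test passes has not fired by time $\tau_i+\Delta$.
Before the first error or stray, we have $F=F_{i-1}$ at time $\tau_i$.

If test $i$ fails, then $\dist(z_i,F)\le1$ from time $\tau_i$ onward.
By \eqref{eq:residual} and \eqref{eq:compare}, its group fires at rate at most $2(c^2B\ell)^q$.
The probability that the first error is of this kind is at most
\[
N\cdot2T\cdot2(c^2B\ell)^q\le\frac{4NBc^p\ell}{1-q}=\order(1/N).
\]
If test $i$ passes, then $\dist(z_i,F)\ge\Gamma$ during $[\tau_i,\tau_i+\Delta]$ until the group fires.
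Its firing rate, multiplied by $\Delta$, is at least
\[
\frac13\Big(\frac{c^2\ell\,\Gamma^2}{2B}\Big)^q\cdot\frac{\ell^{1-q}}{16N}\ge\frac{c^p\ell\,\Gamma^p}{96NB}\ge\frac N{96}.
\]
The probability that the first error is of this kind is at most $N\mathrm{e}^{-N/96}$.

\emph{Step 6: Reading the answer.}
With probability $1-\order(1/N)$, the event $\mathcal E$ holds and there is no stray, no error, and no selection from $M_1$ before time $2T$.
If the circuit outputs false, group $N$ then fires and supplies $\ell+1$ pivots.
If it outputs true, then $z_N\in F_{N-1}$.
By \eqref{eq:residual}, every column of group $N$ has zero residual from time $\tau_N$ onward, so the group supplies exactly $\ell$ pivots in the entire run.

For large $N$, counting the selected indices in group $N$ therefore evaluates the circuit with probability at least $9/10$.
With a parallel sampler in place of $p$-\textsf{ARP}, the success probability is at least $4/5$.
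This would place a $\mathsf{P}$-complete problem in $\mathsf{BPNC}$.
\end{proof}

\appendix

\section{Greedy pivoting}\label{app:greedy}

The lexicographically first maximal independent set of a graph on $\{1,\dots,n\}$ is built by scanning the vertices in order and keeping each one that has no kept neighbor.
Deciding whether it contains vertex $n$ is $\mathsf{P}$-complete \cite{Coo85,GHR95}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Let $n\ge2$.
Choose $0$--$1$ vectors $g_1,\dots,g_{n+1}$, each with exactly $n$ ones, such that distinct $g_u,g_v$ have inner product one if $uv$ is an edge and zero otherwise.
One coordinate per edge, plus private padding coordinates, suffices.
Put
\[
\alpha\coloneqq17n^3,\qquad h\coloneqq5n\alpha^3,\qquad L\coloneqq\alpha h,
\]
and let $M_0$ have columns
\[
a_v\coloneqq(L-v)\,e_{\min(v,n)}\oplus hg_v,\qquad v=1,\dots,n+1 .
\]
This matrix has $k\le2n^2$ rows.
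Extend the graph by joining a new vertex $n+1$ to $n$.
Two columns are orthogonal unless their vertices are adjacent, in which case their inner product is at least $h^2$.

Each column has entries at most $L$ and $\ell_1$ norm at most $2L$.
Thus Lemma~\ref{lem:complete} applies with $\nu\coloneqq2nL$.
Replace each column $y$ of $M_1$ by $16n^2$ copies of $y/(4n)$, each of norm at most $L/2$.
Together with $M_0$, these columns form $\nu Q^*$, where $Q$ has orthonormal columns and $m\le257n^6$ rows.

The numbers $\norm{a_v}^2$ decrease strictly with $v$, lie in $(L^2/4,2L^2]$, and differ by less than $2nL$.
Once a neighbor of $v$ has been selected, the squared residual norm of $a_v$ is at most
\[
\norm{a_v}^2-\frac{h^4}{2L^2}=\norm{a_v}^2-\frac52nL<\norm{a_{n+1}}^2 .
\]
So greedy pivoting selects the first unselected vertex with no selected neighbor, as long as one exists.
In other words, it begins by selecting the lexicographically first maximal independent set of the extended graph.

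If $n$ is not in this set, then $a_{n+1}$ is selected.
Otherwise $a_n$ is selected while $a_{n+1}$ is still unselected.
From then on, the squared residual norm of $a_{n+1}$ is at most $\norm{a_{n+1}-a_n}^2=1+2nh^2$.
Until $k$ pivots have been chosen, the squared residual norms sum to at least $\nu^2$, so the largest is at least $\nu^2/m\ge4n^2h^2$.
Hence $a_{n+1}$ is never selected.
Deciding whether it is selected therefore decides the $\mathsf{P}$-complete problem.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABI86} N. Alon, L. Babai, and A. Itai, \emph{A fast and simple randomized parallel algorithm for the maximal independent set problem}, J. Algorithms, 7 (1986).

\bibitem{ABC25} N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong, \emph{Parallel sampling via autospeculation}, arXiv:2511.07869, 2025.

\bibitem{ACV24} N. Anari, S. Chewi, and T.-D. Vuong, \emph{Fast parallel sampling under isoperimetry}, arXiv:2401.09016, 2024.

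\bibitem{AGR24} N. Anari, R. Gao, and A. Rubinstein, \emph{Parallel sampling via counting}, STOC, 2024.

\bibitem{AHL23} N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu, and K. Yu, \emph{Parallel discrete sampling via continuous walks}, STOC, 2023.

\bibitem{BTA23} S. Barthelm\'e, N. Tremblay, and P.-O. Amblard, \emph{A faster sampler for discrete determinantal point processes}, AISTATS, 2023.

\bibitem{Ber84} S. J. Berkowitz, \emph{On computing the determinant in small parallel time using a small number of processors}, Inform. Process. Lett., 18 (1984).

\bibitem{BFS12} G. E. Blelloch, J. T. Fineman, and J. Shun, \emph{Greedy sequential maximal independent set and matching are parallel on average}, SPAA, 2012.

\bibitem{CETW25} Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, \emph{Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations}, Comm. Pure Appl. Math., 78 (2025).

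\bibitem{Coo85} S. A. Cook, \emph{A taxonomy of problems with fast parallel algorithms}, Inform. Control, 64 (1985).

\bibitem{CK24} A. Cortinovis and D. Kressner, \emph{Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation}, arXiv:2412.13992, 2024.

\bibitem{DGGX15} J. W. Demmel, L. Grigori, M. Gu, and H. Xiang, \emph{Communication avoiding rank revealing QR factorization with column pivoting}, SIAM J. Matrix Anal. Appl., 36 (2015).

\bibitem{DCMW19} M. Derezi\'nski, K. L. Clarkson, M. W. Mahoney, and M. K. Warmuth, \emph{Minimax experimental design: Bridging the gap between statistical and worst-case approaches to least squares regression}, COLT, 2019.

\bibitem{DRVW06} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, SODA, 2006.

\bibitem{DV07} A. Deshpande and K. Varadarajan, \emph{Sampling-based dimension reduction for subspace approximation}, STOC, 2007.

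\bibitem{DV06} A. Deshpande and S. Vempala, \emph{Adaptive sampling and fast low-rank matrix approximation}, APPROX--RANDOM, 2006.

\bibitem{DCMP25} Y. Dong, C. Chen, P.-G. Martinsson, and K. Pearce, \emph{Robust blockwise random pivoting: Fast and accurate adaptive interpolative decomposition}, SIAM J. Matrix Anal. Appl., 2025.

\bibitem{Epp25} E. N. Epperly, \emph{Adaptive randomized pivoting and volume sampling}, arXiv:2510.02513, 2025.

\bibitem{EKN26} E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa, \emph{Randomized algorithms in numerical linear algebra for scientific computing}, arXiv:2610.38157, 2026.

\bibitem{ETW25} E. N. Epperly, J. A. Tropp, and R. J. Webber, \emph{Embrace rejection: Kernel matrix approximation by accelerated randomly pivoted Cholesky}, SIAM J. Matrix Anal. Appl., 2025.

\bibitem{GHR95} R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, \emph{Limits to Parallel Computation: P-Completeness Theory}, Oxford University Press, 1995.

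\bibitem{HKPV06} J. B. Hough, M. Krishnapur, Y. Peres, and B. Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv., 3 (2006).

\bibitem{KP91} E. Kaltofen and V. Pan, \emph{Processor efficient parallel solution of linear systems over an abstract field}, SPAA, 1991.

\bibitem{KUW88} R. M. Karp, E. Upfal, and A. Wigderson, \emph{The complexity of parallel search}, J. Comput. System Sci., 36 (1988).

\bibitem{LMM99} M. Leoncini, G. Manzini, and L. Margara, \emph{Parallel complexity of numerically accurate linear system solvers}, SIAM J. Comput., 28 (1999).

\bibitem{LY22} H. Liu and Y. Yin, \emph{Simple parallel algorithms for single-site dynamics}, STOC, 2022.

\bibitem{Ste24} S. Steinerberger, \emph{Randomly pivoted partial Cholesky: Random how?}, arXiv preprint, 2024.

\bibitem{Vav89} S. A. Vavasis, \emph{Gaussian elimination with pivoting is P-complete}, SIAM J. Discrete Math., 2 (1989).

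\end{thebibliography}

\end{document}
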